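\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\tvar}{tvar}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Variance and relative distances under projections]{On sharp bounds and limit laws for the correlation of variance and relative distances under orthogonal projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
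The correlation between the total variance and the mean relative distance of $m$ points in $\R^d$ under a random orthogonal projection is studied. Breger et al.\ bounded it from below for $d\geq m(m-1)/2$. First, we prove a larger bound, which is always positive and holds for all $d\geq m-1$. This range is optimal, since the infimum of the correlation is $-1$ for $2\leq d\leq m-2$, and so is the dimensional factor in the bound. Next, we consider points with independent, identically distributed entries. Under a fourth moment, the correlation tends to $1$ at rate $1/d$ uniformly in $m$, and we identify the limit of the rescaled error. Under a second moment, we give a necessary and sufficient condition for convergence to $1$, for arbitrary growth of $m$.
\end{abstract}

\maketitle

\section{Introduction}
An orthogonal projection that reduces the dimension of data is commonly judged by
\begin{itemize}
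\item[O1)] the amount of variance it retains,
\item[O2)] the accuracy with which it reproduces pairwise distances after rescaling.
\end{itemize}
Principal component analysis is optimal for O1), whereas random projections serve O2) by the Johnson--Lindenstrauss Lemma, cf.~\cite{DG}. Breger et al.\ \cite{B} quantified the conflict between the two aims through the correlation $\rho$ of the retained variance and the mean relative distance, taken over all projectors of a given rank. If $\rho$ is close to $1$, then projectors with above-average variance also tend to inflate the rescaled distances. Their main theorem bounds $\rho$ from below for $m$ points in dimension $d\geq m(m-1)/2$, and gives $\rho\to1$ for a fixed number of random points with finite fourth moments. We improve both parts.

For fixed data, let $q$ be the ratio of the smallest to the largest squared distance. For all $d\geq m-1$ we prove
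\begin{equation*}
\rho\geq\Phi\Big(\big(1-\tfrac{m-1}{2d}\big)q\Big),\qquad\text{where}\quad\Phi(t):=\frac{2\sqrt t}{1+t}.
\end{equation*}
Neither the range of $d$ nor the factor $1-\frac{m-1}{2d}$ can be enlarged. For random data with kurtosis $\mu_4$ we prove $\EE(1-\rho)\leq56\mu_4/d$ for all $m$ and $d$, and we find the limit of $d(1-\rho)$. Among distributions with finite variance, we characterize those for which $\rho\to1$.

\smallskip
We are not aware of an earlier improvement of the theorem in \cite{B}, but there is related work on the matrices behind it. The number $\rho$ is the cosine of the angle between the traceless parts of the sample covariance matrix and of the multivariate Kendall's tau matrix, see \cite{CM,HL} for the latter. Wu \cite{Wu} compares these two matrices through the inverse squared distances, as we do, and obtains the same limiting spectral distribution for both under a fourth moment when $d/m$ tends to a limit in $(0,1)$. The spectrum and the Frobenius risk of the similar spatial sign covariance matrix are treated in \cite{LWYZ,ESD}, and tail thresholds for the Frobenius norm of sample correlation matrices in \cite{CPW}. These results do not address the angle.

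The function $\Phi$ comes from the Kantorovich inequality, cf.~\cite{GR}, and we use its classical proof through an additive inequality, cf.~\cite{DM}. That argument applies directly if the traces are not removed, which corresponds to $d=\infty$. Our main step is to find a positive operator to which it applies at $d=m-1$, where removing the traces can cancel almost all of both matrices. For random data, our main tool is Hoeffding's decomposition \cite{Hoe}.

\smallskip
Section \ref{sec:fixed} recalls the setting and states the bound, Theorem \ref{thm:main}, together with its optimality. Section \ref{sec:random} contains the results for random data. The proofs of the theorems are given in Appendices \ref{app:main}--\ref{app:tail}.

\section{Correlation between the objectives for fixed data}\label{sec:fixed}
Let $x=\{x_i\}_{i=1}^m\subset\R^d$ consist of $m\geq3$ distinct points with mean $\bar x$, and put $M:=m(m-1)/2$. For $1\leq k<d$, we write $\G_{k,d}$ for the set of orthogonal projectors of rank $k$ on $\R^d$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm.

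\subsection{Objectives O1) and O2)}
Following \cite{B}, we measure the objectives for $p\in\G_{k,d}$ by
\begin{equation*}
\tvar(px):=\frac1{2M}\sum_{i<j}\|p(x_i-x_j)\|^2,\qquad
\mathcal M(p,x):=\frac1M\sum_{i<j}\frac dk\,\frac{\|p(x_i-x_j)\|^2}{\|x_i-x_j\|^2}.
\end{equation*}
Objective O1) asks for large $\tvar(px)$, and O2) requires $\mathcal M(p,x)\approx1$. We have $\tvar(px)=\tr(pS)$ and $\mathcal M(p,x)=\frac dk\tr(pK)$, where
\begin{equation*}
S:=\frac1{2M}\sum_{i<j}(x_i-x_j)(x_i-x_j)^\top,\qquad
K:=\frac1M\sum_{i<j}\frac{(x_i-x_j)(x_i-x_j)^\top}{\|x_i-x_j\|^2}
\end{equation*}
are the sample covariance matrix and the multivariate Kendall's tau matrix.

\subsection{Covariances and the known bound}
\begin{definition}[cf.~\cite{B}]
A probability measure on $\G_{k,d}$ is a \emph{cubature measure of strength $2$} if it gives every polynomial of degree at most $2$ in the matrix entries the same integral as the orthogonally invariant probability measure does.
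\end{definition}

From now on, $P$ is distributed according to such a measure. By \cite[(A.2), (A.3)]{B}, all $y,z\in\R^d$ satisfy
\begin{equation*}
\Cov(\|Py\|^2,\|Pz\|^2)=\frac{2k(d-k)}{(d-1)d(d+2)}\Big(\langle y,z\rangle^2-\frac{\|y\|^2\|z\|^2}{d}\Big).
\end{equation*}
Write $U^\circ:=U-\frac{\tr U}{d}I_d$ for the traceless part of $U\in\R^{d\times d}$. Bilinearity gives
\begin{equation}\label{eq:cos}
\rho(x):=\Corr\big(\mathcal M(P,x),\tvar(Px)\big)=\frac{\langle S^\circ,K^\circ\rangle}{\|S^\circ\|\,\|K^\circ\|},
\end{equation}
provided that $S^\circ,K^\circ\neq0$. In particular, $\rho(x)$ depends neither on $k$ nor on the cubature measure. Let
\begin{equation*}
q(x):=\frac{\min_{i\neq j}\|x_i-x_j\|^2}{\max_{i\neq j}\|x_i-x_j\|^2}.
\end{equation*}

\begin{theorem}[{Breger et al.\ \cite[Theorem 2.5]{B}}]\label{thm:old}
If $d\geq M$, then
\begin{equation}\label{eq:old}
\rho(x)\geq q(x)-\frac{M}{d\,q(x)}.
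\end{equation}
For a fixed number of random points with i.i.d.\ entries whose fourth moments are bounded in $d$, the right-hand side tends to $1$ in probability as $d\to\infty$.
\end{theorem}

\subsection{A bound for all $d\geq m-1$}
For a regular simplex in $\R^{m-1}$, both $\tvar(px)$ and $\mathcal M(p,x)$ are constant in $p$, so that there is no correlation to speak of. This is the only exception in our main result.

\begin{theorem}\label{thm:main}
Let $d\geq m-1$, and let $x=\{x_i\}_{i=1}^m\subset\R^d$ be distinct points. If $d=m-1$, assume that $q(x)<1$. Then $\tvar(Px)$ and $\mathcal M(P,x)$ have positive variance, and
\begin{equation}\label{eq:main}
\rho(x)\geq\Phi\Big(\big(1-\tfrac{m-1}{2d}\big)\,q(x)\Big),\qquad\Phi(t)=\frac{2\sqrt t}{1+t}.
\end{equation}
In particular,
\begin{equation*}
\rho(x)\geq\Phi\big(q(x)/2\big)\geq\frac{2\sqrt2}{3}\cdot\frac{\min_{i\neq j}\|x_i-x_j\|}{\max_{i\neq j}\|x_i-x_j\|}>0.
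\end{equation*}
\end{theorem}

Since $\Phi(t)\geq t$ on $[0,1]$, the bound \eqref{eq:main} is strictly larger than \eqref{eq:old} for every data set. As an illustration, take $100$ points whose largest distance is twice the smallest. Then \eqref{eq:old} is positive only for $d>79\,200$ and never exceeds $0.25$. The bound \eqref{eq:main} exceeds $0.62$ from $d=99$ on and increases to $0.8$.

\subsection{Optimality}
Let $\rho_*(m,d,q)$ be the infimum of $\rho(x)$ over all sets of $m$ distinct points in $\R^d$ with $q(x)\geq q$ for which \eqref{eq:cos} is defined.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(i)] If $2\leq d\leq m-2$, then $\rho_*(m,d,0)=-1$.
\item[(ii)] For fixed $0<q<1$ and $d=d(m)$,
\begin{equation*}
\liminf_{m\to\infty}\rho_*(m,d,q)=
\begin{cases}
-1,&\text{if }d=m-2,\\
\Phi(q/2),&\text{if }d=m-1,\\
\Phi(q),&\text{if }d\geq2m.
\end{cases}
\end{equation*}
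\item[(iii)] For every $\theta\in[0,1]$, there is a sequence of data sets with $d\geq m-1$, $\frac{m-1}{d}\to\theta$ and $q(x)\to0$, along which the quotient of the two sides of \eqref{eq:main} tends to $1$.
\end{itemize}
\end{theorem}

Thus, the two quantities are positively correlated for all data exactly when $d\geq m-1$. The transition is abrupt: for almost equidistant points, the correlation is at least $0.94$ in $\R^{m-1}$ and can be $-1$ in $\R^{m-2}$. By (ii), the bound \eqref{eq:main} is asymptotically attained for every $q$ at $d=m-1$ and whenever $d/m\to\infty$, which includes the range of Theorem \ref{thm:old}.

\begin{remark}
Since $\Phi(t)\sim2\sqrt t$ for $t\to0$, part (iii) shows that no larger factor than $1-\theta/2$ is valid for all $q$, whatever the limit $\theta$ of $\frac{m-1}{d}$. If $q$ is held fixed and $d\geq 2m$, then (ii) removes the factor asymptotically. For fixed $q$ and $m\leq d<2m$, we do not determine the exact limit of $\rho_*$.
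\end{remark}

\section{Correlation between the objectives for random data}\label{sec:random}
Let the entries of $X=\{X_i\}_{i=1}^m\subset\R^d$ be independent copies of a random variable $\xi$ with finite, positive variance. As $\rho$ is invariant under translation and scaling, we assume $\EE\xi=0$ and $\EE\xi^2=1$, and we put $\mu_4:=\EE\xi^4\in[1,\infty]$. To include discrete distributions, coinciding points contribute $0$ to $\mathcal M$ and $K$, and we set $\rho(X):=0$ if \eqref{eq:cos} is undefined.

\subsection{Rate of convergence}
In contrast to the worst case, random data require no relation between $m$ and $d$.

\begin{theorem}\label{thm:rate}
Suppose that $\mu_4<\infty$.
\begin{itemize}
\item[(i)] For all $m\geq3$ and $d\geq2$, we have $\EE\big(1-\rho(X)\big)\leq56\,\mu_4/d$.
\item[(ii)] If $\xi$ is fixed and $m,d\to\infty$ in any manner, then
\begin{equation*}
d\big(1-\rho(X)\big)\longrightarrow\frac{\mu_4-1}{8}\quad\text{in probability.}
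\end{equation*}
\item[(iii)] If $\xi$ and $m$ are fixed and $d\to\infty$, then
\begin{equation*}
d\big(1-\rho(X)\big)\longrightarrow\frac{2+(\mu_4-3)(1-\frac2m)}{8(m-1)}\,\chi^2_{m-1}+\frac{1}{m^2(m-1)}\,\chi^2_{m(m-3)/2}
\end{equation*}
in distribution, where the two chi-square variables are independent.
\end{itemize}
\end{theorem}

\begin{remark}
For $m=10$ Gaussian points and $d=50,100,200,500$, the correlations $0.9916$, $0.9961$, $0.9985$, $0.9996$ are reported in \cite[Figure 2.3]{B}. They correspond to $d(1-\rho)=0.42$, $0.39$, $0.30$, $0.20$. This is consistent with (iii), where the limit has mean $0.29$ and standard deviation $0.12$.
\end{remark}

\subsection{The exact tail condition}
Without a fourth moment, convergence depends on the growth of $m$.

\begin{theorem}\label{thm:tail}
Let $\xi$ be fixed with finite variance, and let $m=m(d)\geq3$ be arbitrary. Then $\rho(X)\to1$ in probability as $d\to\infty$ if and only if
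\begin{equation}\label{eq:tail}
\Lambda_d:=\frac1d\,\EE\min\{\xi^4,md^2\}\longrightarrow0.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:tail}
Let $\xi$ have finite variance. Then $\rho(X)\to1$ in probability
\begin{itemize}
\item[(a)] always, if $m$ is bounded;
\item[(b)] for $m\asymp d^\gamma$ with $\gamma>0$ if and only if $t^{\alpha}\,\PP(|\xi|>t)\to0$ as $t\to\infty$, where $\alpha=\frac{4(1+\gamma)}{2+\gamma}$;
\item[(c)] for every sequence $m(d)$ if and only if $\mu_4<\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), apply dominated convergence with $\min\{\xi^4/d,md\}\leq\sqrt m\,\xi^2$. For (b), put $t_d:=(md^2)^{1/4}$, so that $md\asymp t_d^\alpha$ and $d\asymp t_d^{4-\alpha}$. Since $\alpha<4$ and $t_{d+1}/t_d$ is bounded, both implications follow from
\begin{equation*}
\Lambda_d=\frac4d\int_0^{t_d}t^3\,\PP(|\xi|>t)\,\mathrm dt\geq md\,\PP(|\xi|>t_d).
\end{equation*}
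For (c), note that $\Lambda_d\leq\mu_4/d$. If $\mu_4=\infty$, then $\Lambda_d\geq1$ once $m(d)$ is large enough.
\end{proof}

Hence two moments suffice in the setting of Theorem \ref{thm:old}, and the critical tail exponent is $8/3$ when $m$ is proportional to $d$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Notation and an auxiliary operator}\label{sec:notation}
Put $n:=m-1$ and $H:=I_m-\frac1m\mathbf 1\mathbf 1^\top$. Let $Y\in\R^{d\times m}$ have the columns $x_i-\bar x$, and let $G:=Y^\top Y$. For a pair $e=\{i,j\}$ with $i<j$, let $v_e\in\R^m$ be the difference of the $i$-th and the $j$-th unit vector, and put
\begin{equation*}
D_e:=\|x_i-x_j\|^2=v_e^\top Gv_e,\qquad L:=\frac1m\sum_e\frac{v_ev_e^\top}{D_e}.
\end{equation*}
Since $\sum_ev_ev_e^\top=mH$, we have
\begin{equation*}
A:=YY^\top=nS,\qquad B:=YLY^\top=\tfrac n2K,\qquad\tr B=\tr(LG)=\tfrac n2.
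\end{equation*}
With $a:=1/\max_eD_e$ and $b:=1/\min_eD_e$, we also have $aH\preceq L\preceq bH$, so that
\begin{equation}\label{eq:order}
aA\preceq B\preceq bA.
\end{equation}
For symmetric $U,V\in\R^{d\times d}$ and $0<t\leq\infty$, we define
\begin{equation*}
[U,V]_t:=\tr(UV)-\tfrac1t\tr U\tr V.
\end{equation*}
Then $[U,V]_d=\langle U^\circ,V^\circ\rangle$, and $\rho(x)=[A,B]_d/\sqrt{[A,A]_d[B,B]_d}$.

Let $\W$ be the space of symmetric $U\in\R^{m\times m}$ with $U\mathbf 1=0$, which has dimension $M$. We define the positive semidefinite operator $\mathcal QU:=\sum_e(v_e^\top Uv_e)v_ev_e^\top$ on $\W$. Expanding the squares yields
\begin{equation*}
\langle\mathcal QU,U\rangle=\frac12\sum_{i,j}(U_{ii}+U_{jj}-2U_{ij})^2=m\sum_iU_{ii}^2+(\tr U)^2+2\|U\|^2.
\end{equation*}
Hence $\mathcal QU=mH\Diag(U)H+(\tr U)H+2U$, where $\Diag$ sets the off-diagonal entries to zero. Consider the subspaces
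\begin{equation*}
\W_1:=\{HCH:C\text{ diagonal},\ \tr C=0\},\qquad\W_2:=\{U\in\W:\Diag(U)=0\}.
\end{equation*}
For traceless diagonal $C$ we have $\Diag(HCH)=(1-\frac2m)C$. Therefore, $\W=\R H\oplus\W_1\oplus\W_2$ is an orthogonal decomposition with dimensions $1$, $m-1$, $m(m-3)/2$, and
\begin{equation}\label{eq:Q}
\mathcal Q\text{ acts on $\R H$, $\W_1$, $\W_2$ as multiplication by $2m$, $m$, $2$, respectively.}
\end{equation}
Up to a shift, this is the well-known spectrum of the line graph of the complete graph. Line graph spectra have been applied to weighted Laplacians in \cite{ABK}.

\subsection{The critical dimension}
We first prove
\begin{equation}\label{eq:critical}
\big[B-\tfrac a2A,\;bA-B\big]_n\geq0.
\end{equation}
Define a symmetric bilinear form on $\W$ by
\begin{equation*}
\mathcal E(U,V):=\frac1m\sum_e\frac1{D_e}\Big(\langle Uv_e,Vv_e\rangle-\tfrac12(v_e^\top Uv_e)(v_e^\top Vv_e)\Big).
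\end{equation*}
As $\|v_e\|^2=2$, we have $\mathcal E(H,\cdot)=0$, and each summand of $\mathcal E(U,U)$ is nonnegative by the Cauchy--Schwarz inequality. For $U$ in the space $\W':=\W_1\oplus\W_2$ of traceless elements, \eqref{eq:Q} gives
\begin{equation*}
\frac1m\sum_e\Big(\|Uv_e\|^2-\tfrac12(v_e^\top Uv_e)^2\Big)=\|U\|^2-\frac{\langle\mathcal QU,U\rangle}{2m}\in\Big[\tfrac12\|U\|^2,\|U\|^2\Big].
\end{equation*}
Thus, the self-adjoint operator $\mathcal T$ on $\W'$ defined by $\langle\mathcal TU,V\rangle=\mathcal E(U,V)$ has its spectrum in $[a/2,b]$.

Put $G_0:=G-\frac{\tr G}{n}H\in\W'$ and $R:=LG-\frac12H$. Because $v_e^\top Gv_e$ cancels the weight $1/D_e$, every $V\in\W'$ satisfies
\begin{equation*}
\mathcal E(G_0,V)=\mathcal E(G,V)=\tr(LGV)-\tfrac12\tr(HV)=\tr(RV).
\end{equation*}
We have $\tr R=0$ and $R\mathbf 1=R^\top\mathbf 1=0$, so that $\mathcal TG_0=\frac12(R+R^\top)$. Using $\tr(LG)=n/2$, we obtain
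\begin{align*}
[A,A]_n&=\tr(G^2)-\tfrac1n(\tr G)^2=\|G_0\|^2,\\
[A,B]_n&=\tr(LG^2)-\tfrac12\tr G=\tr(RG_0)=\langle\mathcal TG_0,G_0\rangle,\\
[B,B]_n&=\tr(LGLG)-\tfrac n4=\tr(R^2)=\|\mathcal TG_0\|^2-\tfrac14\|R-R^\top\|^2.
\end{align*}
The left-hand side of \eqref{eq:critical} is therefore at least $\langle(\mathcal T-\frac a2)(b-\mathcal T)G_0,G_0\rangle$, which is nonnegative.

\subsection{Proof of \eqref{eq:main}}
By \eqref{eq:order}, both $B-aA$ and $V:=bA-B$ are positive semidefinite, so that $[B-aA,V]_\infty\geq0$. Put $\theta:=n/d\in(0,1]$ and $c:=(1-\frac\theta2)a$. We have $[\cdot,\cdot]_d=\theta[\cdot,\cdot]_n+(1-\theta)[\cdot,\cdot]_\infty$. Together with \eqref{eq:critical}, this yields
\begin{align*}
[B-cA,V]_d&\geq\theta\big(\tfrac a2-c\big)[A,V]_n+(1-\theta)(a-c)[A,V]_\infty\\
&=\frac{a\theta(1-\theta)}{2}\big([A,V]_\infty-[A,V]_n\big)=\frac{a\theta(1-\theta)}{2n}\tr A\tr V\geq0.
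\end{align*}
Expanding the left-hand side, we find
\begin{equation}\label{eq:additive}
(b+c)\langle A^\circ,B^\circ\rangle\geq\|B^\circ\|^2+bc\,\|A^\circ\|^2\geq2\sqrt{bc}\,\|A^\circ\|\,\|B^\circ\|.
\end{equation}
If $A^\circ=0$, then $A$ has rank $d$. This forces $d=n$ and $G\in\R H$, hence $q(x)=1$, which is excluded. So $A^\circ\neq0$, and the first inequality in \eqref{eq:additive} gives $B^\circ\neq0$. Now \eqref{eq:additive} implies $\rho(x)\geq\Phi(c/b)$, which is \eqref{eq:main}. The last assertion of the theorem holds because $\Phi$ increases on $[0,1]$ and $\Phi(q/2)=2\sqrt{2q}/(2+q)$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
We keep the notation of Appendix \ref{sec:notation}.

\subsection{Dimensions $d\leq m-2$}
For (i), we first construct distinct points with $A=I_d$ and $K^\circ\neq0$. Let $z_1,\ldots,z_n\in\R^{d-1}$ satisfy $\sum_iz_i=0$ and $\sum_iz_iz_i^\top=I_{d-1}$. Put $x_i:=(z_i,0)$ for $i\leq n$ and $x_m:=(0,t)$, where $t^2=1+\frac1n$. Then
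\begin{equation*}
A=I_d,\qquad MK_{dd}=\sum_{i=1}^n\frac{t^2}{t^2+\|z_i\|^2}.
\end{equation*}
Let $z_1,\ldots,z_d$ form a regular simplex with $\|z_i\|^2=1-\frac1d$, and let the other $z_i$ be zero. Since $t^2<1+\frac1d$, the sum is less than
\begin{equation*}
n-d+\frac{d+1}{2}=\frac Md-\frac{(n-d)(n-d+1)}{2d}<\frac Md.
\end{equation*}
We make the $z_i$ distinct by a small perturbation and restore the two constraints by an affine map close to the identity. The strict inequality persists. Hence $K_{dd}<1/d$, while $\tr K=1$, so that $K^\circ\neq0$.

Now apply $I_d-\epsilon K^\circ$ to all points. The new data have $A^\circ=-2\epsilon K^\circ+O(\epsilon^2)$, and their Kendall matrix tends to $K$ as $\epsilon\downarrow0$. Their correlation tends to $-1$, which proves (i).

For the first case of (ii), write $m=s+u$ with $s-u\in\{1,2\}$ and $u\geq2$. In the two summands of $\R^{m-2}=\R^{s-1}\oplus\R^{u-1}$, place centered regular simplices with $s$ and $u$ vertices and squared edge lengths $2$ and $2t$. Vertices of different simplices have squared distance $\delta=1-\frac1s+t(1-\frac1u)$, and
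\begin{equation*}
A=I_{s-1}\oplus tI_{u-1},\qquad MK=\Big(\frac s2+\frac u\delta\Big)I_{s-1}\oplus\Big(\frac u2+\frac{st}{\delta}\Big)I_{u-1}.
\end{equation*}
At $t=1$, the second coefficient of $MK$ exceeds the first by $(s-u)(\frac1\delta-\frac12)>0$. For $t$ slightly below $1$, the matrix $K^\circ$ is thus a negative multiple of $A^\circ$, and $\rho(x)=-1$. As $t\uparrow1$, the ratio $q(x)$ tends to $1-\frac1{2s}-\frac1{2u}$, which exceeds $q$ for large $m$.

\subsection{Extremal data for $d\geq m-1$}\label{sec:extremal}
Split $m=2s+u$ indices into three groups of sizes $s,s,u$, and let $0\leq\eta\leq\frac1q-1$. We prescribe the squared distance $1$ within each group, $1+\eta$ between the first two groups, and $1/q$ between the third group and the others. Let $D$ be the matrix of these numbers, with zero diagonal, and put $G=-\frac12HDH$.

The space $\mathbf 1^\perp$ splits into four common eigenspaces of $G$ and $L$. The first is spanned by the zero-sum vectors supported on one of the first two groups, and the second by the difference of the indicators of these groups. The third consists of the zero-sum vectors supported on the third group, and the fourth is the remaining line. Direct multiplication gives the eigenvalues $\sigma_j$ of $2G$ and $\ell_j$ of $L$:
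\begin{equation*}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
j&\text{multiplicity}&\sigma_j&m\ell_j\\\hline
1&2s-2&1&s+\frac{s}{1+\eta}+uq\\
2&1&1+s\eta&\frac{2s}{1+\eta}+uq\\
3&u-1&1&u+2sq\\
4&1&1+\frac{4su}{m}\big(\frac1q-1-\frac\eta4\big)&mq
\end{array}
\end{equation*}
All $\sigma_j$ are positive, so the distances are realized by points in $\R^{m-1}\subseteq\R^d$ with $q(x)=q$. The matrices $2A$ and $2B$ are simultaneously diagonalizable, with nonzero eigenvalues $\sigma_j$ and $\sigma_j\ell_j$. We let $m\to\infty$ in three ways.

\emph{Fixed $q$ and $d=m-1$.} Put $\gamma:=2(\frac1q-1)$ and $\beta:=\gamma\sqrt{q/2}$, and take $u=1$, $\eta=\beta/s$. The matrices $2A-I_d$ and $2B-\ell_1I_d$ vanish except in the directions $j=2,4$. There, their eigenvalues tend to $(\beta,\gamma)$ and $(\beta,\gamma q/2)$, respectively. Their traces are bounded and $d\to\infty$, so $\rho(x)$ tends to the cosine between these two vectors, which is $\Phi(q/2)$. With Theorem \ref{thm:main}, this proves the second case of (ii).

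\emph{Fixed $q$ and $d\geq2m$.} Pass to a subsequence with $n/d\to\theta\leq\frac12$. Take $\eta=0$, and choose $u$ of order $\sqrt m$ and of the same parity as $m$ such that $\sigma_4^2/m\to(1-\theta)/q$. Then $\ell_1=\ell_2\to1$, and both $\tr(2A)$ and $\tr(2B)$ are asymptotic to $m$. Hence
\begin{equation*}
\tfrac4m\big([A,A]_d,\,[A,B]_d,\,[B,B]_d\big)\longrightarrow(1-\theta)\big(1+\tfrac1q,\;2,\;1+q\big),
\end{equation*}
and $\rho(x)\to\Phi(q)$. This is the upper bound in the third case of (ii).

\emph{Part (iii).} Choose $d\geq n$ with $n/d\to\theta$. Take $u=1$, $q=m^{-3/2}$ and $\eta=\beta/(s\sqrt q)$, where $\beta^2=4-2\theta$. Then $\eta\to0$, $\ell_1,\ell_2\to1$, $\sigma_2\sim\beta/\sqrt q$, $\sigma_4\sim2/q$ and $m=o(1/q)$. Since $\tr(2A)\sim2/q$ and $\tr(2B)=n$, we get
\begin{equation*}
4[A,A]_d\sim\frac4{q^2},\qquad4[A,B]_d\sim\frac{\beta^2+4-2\theta}{q},\qquad4[B,B]_d\sim\frac{\beta^2}{q}.
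\end{equation*}
Therefore $\rho(x)\sim\beta\sqrt q\sim\Phi\big((1-\frac\theta2)q\big)$.

\subsection{The lower bound for $d\geq2m$}
Consider data sets with $m\to\infty$ and $d\geq2m$, scaled such that $1\leq D_e\leq1/q$. The matrices $U:=B-qA$ and $V:=A-B$ are positive semidefinite with traces $O(m)$. It suffices to prove
\begin{equation}\label{eq:liminf}
\liminf\,[U,V]_d/[A,A]_d\geq0.
\end{equation}
Indeed, this means $(1+q)[A,B]_d\geq[B,B]_d+(q-o(1))[A,A]_d$, and $\rho(x)\geq\Phi(q)-o(1)$ follows as in \eqref{eq:additive}.

From $n^2/4\leq(\tr G)^2\leq n\|G\|^2$ we get $[A,A]_d\geq\frac12\|G\|^2\geq n/8$. Since $[U,V]_d\geq-O(m)$, the claim holds along subsequences with $\|G\|^2/m\to\infty$. We may therefore assume $\|G\|^2=O(m)$. The entries of $G$ are bounded by $1/q$, so we may also assume that the empirical distribution of the $G_{ii}$ converges to some $\nu$. Let $g,g',g''$ be independent with law $\nu$.

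For a uniformly random triple $(i,j,l)$ of distinct indices, $G_{ij}$, $G_{il}$ and $G_{jl}$ have second moments $O(1/m)$. Hence, in distribution,
\begin{equation*}
\big(D_{\{i,j\}},\,D_{\{i,l\}},\,\langle x_i-x_j,x_i-x_l\rangle\big)\longrightarrow(g+g',\,g+g'',\,g).
\end{equation*}
In particular, $\nu$ is supported in $[\frac12,\frac1{2q}]$. All terms of
\begin{equation*}
\tr(UV)=\frac1{m^2}\sum_{e,f}\Big(\frac1{D_e}-q\Big)\Big(1-\frac1{D_f}\Big)(v_e^\top Gv_f)^2
\end{equation*}
are nonnegative. We keep those in which $e$ and $f$ share exactly one index. With $\psi:=\EE[\frac{g}{g+g'}\mid g]$, which has mean $\frac12$, we obtain
\begin{gather*}
\liminf\tfrac1m\tr(UV)\geq\EE\big[(\psi-qg)(g-\psi)\big],\\
\tfrac1m\tr U\to\bar u:=\tfrac12-q\,\EE g,\qquad\tfrac1m\tr V\to\bar v:=\EE g-\tfrac12.
\end{gather*}
The self-adjoint operator $\mathcal L\phi(t):=\EE\frac{\phi(t)-\phi(g')}{2(t+g')}$ on $L^2(\nu)$ has the quadratic form $\frac14\EE\frac{(\phi(g)-\phi(g'))^2}{g+g'}$. On functions of mean zero, its spectrum thus lies in $[\frac q2,\frac12]$, so that $(\mathcal L-q)(1-\mathcal L)\geq-\frac q2$ there. Since $\mathcal L$ maps $g-\EE g$ to $\psi-\frac12$, we get
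\begin{equation*}
\Cov(\psi-qg,\,g-\psi)\geq-\tfrac q2\Var g\geq-\tfrac12\bar u\bar v.
\end{equation*}
The last step is the Bhatia--Davis inequality \cite{BD}, that is, $\EE[(\frac1{2q}-g)(g-\frac12)]\geq0$. Consequently, $\liminf\frac1m\tr(UV)\geq\frac12\bar u\bar v$. As $d\geq2m$, this gives $\liminf\frac1m[U,V]_d\geq0$, and \eqref{eq:liminf} follows. \qed

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
We use Hoeffding's decomposition \cite{Hoe} in the following form. Let $Z_1,\ldots,Z_N$ be i.i.d., let $h$ be a symmetric, centered, square integrable kernel with values in a Euclidean space, and put $h_1(z):=\EE h(z,Z_2)$. Then
\begin{equation}\label{eq:hoeffding}
\binom N2^{-1}\sum_{i<j}h(Z_i,Z_j)=\frac2N\sum_ih_1(Z_i)+R_N,\quad\EE\|R_N\|^2=\frac{\EE\|h\|^2-2\EE\|h_1\|^2}{\binom N2},
\end{equation}
and the two parts are orthogonal in $L^2$. In particular, the left-hand side has second moment at most $\frac2N\EE\|h\|^2$.

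\subsection{Proof of the first part}
Write $\hat y:=y/\|y\|$ with $\hat0:=0$, and $\Pi(y):=\hat y\hat y^\top$. Put $F_{ij}:=(\frac12\|X_i-X_j\|^2-d)/\sqrt d$, so that $\EE F_{12}^2=\frac{\mu_4+1}2\leq\mu_4$ and
\begin{equation}\label{eq:delta}
\Delta:=dK^\circ-S^\circ=-\frac{\sqrt d}{M}\sum_{i<j}F_{ij}\,\Pi(X_i-X_j)^\circ.
\end{equation}
The law of $X_1-X_2$ is invariant under permutations and sign changes of the coordinates. Thus $\EE[F_{12}\Pi(X_1-X_2)]$ is a multiple of $I_d$, and the kernel in \eqref{eq:delta} is centered. Applying \eqref{eq:hoeffding} to $\Delta$ and to $S_{11}-1$ gives
\begin{equation}\label{eq:moments}
\EE\|\Delta\|^2\leq\frac{2d\mu_4}{m},\qquad\Var S_{11}\leq\frac{2\mu_4}{m}.
\end{equation}
Next, consider
\begin{equation*}
\Omega:=\frac{m-1}{d(d-1)}\sum_{l\neq r}S_{lr}^2.
\end{equation*}
Let $Z_l\in\R^m$ collect the $l$-th coordinates of the points. Then $\Omega$ is the average of $w(Z_l,Z_r):=(Z_l^\top HZ_r)^2/(m-1)$ over all pairs. We have $\EE[w(Z_1,Z_2)\mid Z_1]=S_{11}$, so that $\EE\Omega=1$; this uses two moments only. The bound $\EE\langle z,Z_2\rangle^4\leq3\mu_4\|z\|^4$ yields $\EE w^2\leq3\mu_4\EE S_{11}^2\leq6\mu_4^2$. With $t:=\mu_4/d$, \eqref{eq:hoeffding} for $N=d$ gives
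\begin{equation}\label{eq:omega}
\Var\Omega\leq4t+24t^2.
\end{equation}
If $\|\Delta\|<\|S^\circ\|$, then $\rho>0$, and the sine of the angle between $S^\circ$ and $S^\circ+\Delta$ is at most $\|\Delta\|/\|S^\circ\|$. Since $1-\rho\leq2$ in any case, $1-\rho\leq2\|\Delta\|^2/\|S^\circ\|^2$ holds whenever $S^\circ\neq0$. On the event $\Omega\geq\frac12$ we have $\|S^\circ\|^2\geq d^2/(4m)$. By Chebyshev's inequality,
\begin{equation*}
\EE(1-\rho)\leq\frac{8m}{d^2}\EE\|\Delta\|^2+8\Var\Omega\leq48t+192t^2.
\end{equation*}
This is at most $56t$ for $t\leq\frac1{24}$. For larger $t$, we have $56t>2$, and there is nothing to prove.

\subsection{Proof of the second part}
Put $T_i:=(\|X_i\|^2-d)/\sqrt d$, which has mean $0$ and variance $\mu_4-1$. Both $T_1$ and $F_{12}$ obey the central limit theorem and have constant second moments. Hence $T_1^2$ and $F_{12}^2$ are uniformly integrable in $d$. By \eqref{eq:hoeffding} and $m\to\infty$,
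\begin{equation}\label{eq:linear}
\frac{\sqrt m}{d}S^\circ=\frac1{\sqrt m}\sum_if_i+o_{L^2}(1),\qquad\sqrt{\frac md}\,\Delta=\frac1{\sqrt m}\sum_ig_i+o_{L^2}(1),
\end{equation}
where $(f_i,g_i)$ are i.i.d.\ and centered, with
\begin{equation*}
f_1=\tfrac1d(X_1X_1^\top)^\circ,\qquad g_1=-2\,\EE\big[F_{12}\Pi(X_1-X_2)^\circ\mid X_1\big].
\end{equation*}
We claim that
\begin{equation}\label{eq:fg}
f_1=\Pi(X_1)+o_{L^2}(1),\qquad g_1=-\tfrac12T_1\Pi(X_1)+o_{L^2}(1).
\end{equation}
Since $\|\Pi(y)^\circ-\Pi(y)\|\leq d^{-1/2}$, the removal of the trace can be ignored, and the first relation is immediate. By the law of large numbers, the bounded matrix $2\Pi(X_1-X_2)-(\hat X_1-\hat X_2)(\hat X_1-\hat X_2)^\top$ tends to $0$ in probability. Uniform integrability of $F_{12}^2$ thus gives
\begin{equation*}
g_1=-\EE\big[F_{12}(\hat X_1-\hat X_2)(\hat X_1-\hat X_2)^\top\mid X_1\big]+o_{L^2}(1).
\end{equation*}
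As $\EE[F_{12}\mid X_1]=T_1/2$, the term $\hat X_1\hat X_1^\top$ contributes $-\frac12T_1\Pi(X_1)$. The other terms are controlled by
\begin{align*}
\EE\big\|\EE[F_{12}\hat X_2\mid X_1]\big\|^2&=\EE\big[F_{12}F_{13}\langle\hat X_2,\hat X_3\rangle\big],\\
\EE\big\|\EE[F_{12}\hat X_2\hat X_2^\top\mid X_1]\big\|^2&=\EE\big[F_{12}F_{13}\langle\hat X_2,\hat X_3\rangle^2\big].
\end{align*}
Both tend to $0$, because $F_{12}F_{13}$ is uniformly integrable and $\langle\hat X_2,\hat X_3\rangle\to0$ in probability. This proves \eqref{eq:fg}.

Let $\zeta_i$ stand for $f_i$, $g_i$ or $f_i+g_i$. By \eqref{eq:fg}, $\|\zeta_1\|^2$ is uniformly integrable and $\langle\zeta_1,\zeta_2\rangle\to0$ in probability. By independence, $\|\zeta_1\|^2\|\zeta_2\|^2$ is uniformly integrable too, so that
\begin{equation*}
\EE\Big(\frac1m\sum_{i\neq j}\langle\zeta_i,\zeta_j\rangle\Big)^2\leq2\,\EE\langle\zeta_1,\zeta_2\rangle^2\longrightarrow0.
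\end{equation*}
The weak law for uniformly integrable arrays handles the terms $i=j$. We obtain $\frac1m\|\sum_i\zeta_i\|^2-\EE\|\zeta_1\|^2\to0$ in probability. With \eqref{eq:linear}, \eqref{eq:fg} and polarization, it follows that
\begin{equation*}
\frac m{d^2}\|S^\circ\|^2\to1,\qquad\frac md\|\Delta\|^2\to\frac{\mu_4-1}{4},\qquad\frac{m}{d^{3/2}}\langle S^\circ,\Delta\rangle\to0
\end{equation*}
in probability. We insert these limits into the identity
\begin{equation}\label{eq:sine}
1-\rho^2=\frac{\|\Delta\|^2-\langle S^\circ,\Delta\rangle^2/\|S^\circ\|^2}{\|S^\circ+\Delta\|^2}.
\end{equation}
Since $1+\rho\to2$ by (i), assertion (ii) follows.

\subsection{Proof of the third part}
The points are distinct with probability tending to $1$, so we can use Appendix \ref{sec:notation}. By the central limit theorem, $\Gamma:=\big((\langle X_i,X_j\rangle)_{i,j}-dI_m\big)/\sqrt d$ converges in distribution to a centered symmetric Gaussian matrix $\Gamma_\infty$. Its entries on and above the diagonal are independent, with variances $\mu_4-1$ and $1$, respectively.

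Put $E:=H\Gamma H$, and let $E_1,E_2$ be its components in $\W_1,\W_2$. Then $G=dH+\sqrt dE$ and $D_e=2d+\sqrt d\,v_e^\top Ev_e$, so that
\begin{equation*}
2dL-H=-\frac{\mathcal QE}{2m\sqrt d}+O_\PP(1/d).
\end{equation*}
The map $U\mapsto\frac1d(YUY^\top)^\circ$ sends $H$ to $\frac ndS^\circ$ and $2dL-H$ to $\frac nd\Delta$. Because $G/d\to H$, it changes inner products of $U,V\in\W$ by $o_\PP(1)\|U\|\|V\|$ only. Hence \eqref{eq:sine} and \eqref{eq:Q} give
\begin{equation*}
d(1-\rho^2)=\frac{m^2\|E_1\|^2+4\|E_2\|^2}{4m^2(m-1)}+o_\PP(1).
\end{equation*}
For $U,V\in\W$, the covariance of $\langle\Gamma_\infty,U\rangle$ and $\langle\Gamma_\infty,V\rangle$ equals $2\langle U,V\rangle+(\mu_4-3)\sum_iU_{ii}V_{ii}$. The last sum is $(1-\frac2m)\langle U,V\rangle$ on $\W_1$, and it vanishes if $U\in\W_2$. In the limit, $E_1$ and $E_2$ are therefore independent isotropic Gaussian vectors, with variances $2+(\mu_4-3)(1-\frac2m)$ and $2$ per coordinate. Dividing by $1+\rho\to2$ proves (iii). \qed

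\section{Proof of Theorem \ref{thm:tail}}\label{app:tail}
\subsection{Sufficiency of \eqref{eq:tail}}
Put $t_d:=(md^2)^{1/4}$, and replace all entries of modulus larger than $t_d$ by zero. The data change with probability at most $md\,\PP(|\xi|>t_d)\leq\Lambda_d$. The variance of the new entries tends to $1$, and their fourth central moment is at most $16d\Lambda_d$. Theorem \ref{thm:rate}(i) thus yields $\EE(1-\rho(X))=O(\Lambda_d)$.

\subsection{Necessity of \eqref{eq:tail}}
Assume $\rho(X)\to1$ in probability. Along subsequences with bounded $m$, \eqref{eq:tail} holds by dominated convergence, as in Corollary \ref{cor:tail}(a). We may therefore assume $m\to\infty$. We show that the diagonal of $K^\circ$ is negligible, transfer this to $S^\circ$, and then read off the tail condition.

Let $\tilde X$ arise from $X$ by replacing the entries of modulus larger than $d^{1/8}$ by zero and standardizing their law. A tilde marks the quantities belonging to $\tilde X$. We have $\tilde\mu_4=O(\sqrt d)$ and $\EE\|X_1-\tilde X_1\|^2=o(d)$. As $\|X_1-X_2\|^2/d\to2$ in probability, the bounded kernel $\Pi(X_1-X_2)^\circ-\Pi(\tilde X_1-\tilde X_2)^\circ$ tends to $0$ in $L^2$. It is centered by the symmetry used after \eqref{eq:delta}. By \eqref{eq:hoeffding} and \eqref{eq:moments}, each of
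\begin{equation*}
\EE\|K^\circ-\tilde K^\circ\|^2,\qquad\EE\|\tilde K^\circ-\tfrac1d\tilde S^\circ\|^2,\qquad\EE\|\tfrac1d\Diag(\tilde S^\circ)\|^2\leq\tfrac1d\Var\tilde S_{11}
\end{equation*}
is $o(1/m)$. Moreover, $\tilde\Omega\to1$ by \eqref{eq:omega}. It follows that $m\|K^\circ\|^2\to1$ and $m\|\Diag(K^\circ)\|^2\to0$ in probability.

Since $\rho(X)\to1$, the difference of $S^\circ/\|S^\circ\|$ and $K^\circ/\|K^\circ\|$ tends to $0$ in probability. So the diagonal of $S^\circ$ is negligible compared with its off-diagonal part. In view of $\EE\Omega=1$, this gives
\begin{equation}\label{eq:diag}
\|\Diag(S^\circ)\|=o_\PP(d/\sqrt m).
\end{equation}
For $i\leq m$ and $l\leq\lfloor d/2\rfloor$, the variables $\eta_{il}:=X_{i,2l-1}^2-X_{i,2l}^2$ are i.i.d.\ and symmetric. Put
\begin{equation*}
N:=\sum_l\Big(\sum_i\eta_{il}\Big)^2,\qquad N_0:=\sum_{i,l}\eta_{il}^2.
\end{equation*}
From $\sum_iX_{ir}^2=(m-1)S_{rr}+m\bar X_r^2$ we get $\sqrt N\leq\sqrt2\,m\|\Diag(S^\circ)\|+m\|\bar X\|^2$. The last term has mean $d=o(d\sqrt m)$, so that \eqref{eq:diag} implies $N=o_\PP(md^2)$.

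Conditionally on all $|\eta_{il}|$, the signs are independent and uniform. Thus $N$ has conditional mean $N_0$ and conditional second moment at most $3N_0^2$. By the Paley--Zygmund inequality, $N\geq N_0/2$ has conditional probability at least $\frac1{12}$. Hence $N_0=o_\PP(md^2)$, and therefore
\begin{equation*}
\Big(\EE\exp\big(-\eta_{11}^2/(md^2)\big)\Big)^{m\lfloor d/2\rfloor}\longrightarrow1.
\end{equation*}
Since $1-\exp(-t)\geq\frac12\min\{t,1\}$ for $t\geq0$, we obtain $\EE\min\{\eta_{11}^2,md^2\}=o(d)$. Finally, the event $X_{1,2}^2\leq2$ is independent of $X_{1,1}$, has probability at least $\frac12$, and implies $X_{1,1}^4\leq2\eta_{11}^2+8$. Consequently,
\begin{equation*}
\EE\min\{\xi^4,md^2\}\leq4\,\EE\min\{\eta_{11}^2,md^2\}+16=o(d),
\end{equation*}
which is \eqref{eq:tail}. \qed

\end{document}
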